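\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\cali{\mathcal{I}}
\def\calh{\mathcal{H}}
\def\cals{\mathcal{S}}
\def\calb{\mathcal{B}}
\def\E{\mathbb{E}}

\begin{document}

\title[Affirmative Action without Compartments]{Affirmative Action without Compartments: Exact Strategy-Proofness and Approximate Compliance in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S\"onmez and Yenmez show that India's reservation mandates have a unique strategy-proof implementation when each horizontal reservation is confined to one vertical category and each recipient counts toward at most one of them. Without these restrictions, a compliant assignment need not exist. We ask how close a strategy-proof mechanism can come, with $N$ individuals and a fixed number of jobs, groups and guarantees. Adjusting quotas is not enough: in a market with two jobs, the adjustment has to be linear in $N$. Allowing a vanishing share of exceptions as well is enough. For minimum guarantees with any scope and any counting convention, we construct a deterministic, feasible and exactly strategy-proof mechanism whose outcome, at every preference profile, is compliant once $O(N^{4/5}\log^2N)$ individuals are set aside and each quota is changed by at most as much. With a common merit list the bound is $O(N^{2/3}\log N)$, and order $\sqrt N$ can be unavoidable. The construction, which is not computationally efficient, extends to arbitrary rules that post menus from a finite family.
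\end{abstract}

\maketitle

\section{Introduction}

In \textit{Indra Sawhney (1992)}, the Supreme Court of India distinguished two kinds of affirmative action. \textit{Vertical reservations} (VR) set positions aside for categories such as Scheduled Castes. \textit{Horizontal reservations} (HR) promise a minimum number of positions to groups, such as persons with disabilities, that cut across these categories. In \textit{Anil Kumar Gupta (1995)}, the Court described two forms of the second policy. A \textit{compartmentalized} guarantee applies within a single vertical category. An \textit{overall} guarantee applies to the recipients of all categories together.

\citet{SY24} formulate the mandates of \textit{Saurav Yadav (2020)} as axioms for markets with many jobs. They prove that a version of deferred acceptance, 2SMH-DA, is the only strategy-proof mechanism that satisfies them. Their model has two restrictions:
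\begin{enumerate}
\item \textit{Compartments}: Every guarantee concerns one category at one job.
\item \textit{One-to-one counting}: A recipient counts toward at most one guarantee.
\end{enumerate}
By their account, the first is a recommendation of the Court rather than a requirement, and the law is silent on the second \citep{SY22}.\footnote{\citet{AT26} read the judgments as requiring compartments. We take no position on the legal question.} Dropping either one makes applicants complementary. Deferred acceptance then fails, and there may be no compliant assignment.

This paper asks how much of the law can be implemented in that case without giving up strategy-proofness. We measure noncompliance by two numbers. An outcome is \textit{$(e,d)$-compliant} if it satisfies all the axioms once at most $e$ individuals, the \textit{exceptions}, are set aside and each quota is changed by at most $d$. Throughout the Introduction, the number $N$ of individuals grows, while the numbers of jobs, groups and guarantees are fixed.

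\subsection{The Limits of Adjusting Quotas}

The standard response to complementarities is to change quotas slightly and insist on exact stability for the new ones \citep{NV18,NV19}. If incentives are ignored, this works here too, with no exceptions and a bounded $d$.

Theorem \ref{thm:lower} shows that this approach cannot be made strategy-proof. It concerns a market with two jobs, one merit list and two guarantees, only one of which is overall. In this market, every strategy-proof mechanism without exceptions has to change some quota by a constant fraction of $N$ at some profile. If exceptions are allowed, $e+d$ is still at least of order $\sqrt N$. Both statements cover mechanisms that use lotteries.

\subsection{A Resolution via a Common Proxy}

Theorem \ref{thm:india} shows that a vanishing share of exceptions removes the obstacle. It covers every system of minimum guarantees, whether they span categories or jobs, and however individuals with several traits are counted. The mechanism is deterministic and exactly strategy-proof, and it never awards more positions than exist. Its outcome is $(e,d)$-compliant at \textit{every} preference profile, with $e,d=O(N^{4/5}\log^2N)$. With a common merit list, $e,d=O(N^{2/3}\log N)$.

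The difficulty is the following. Strategy-proofness requires that the cutoff scores an individual faces be computed without her report. Compliance requires that nearly everyone face the same cutoffs. But market-clearing cutoffs can jump, and near a jump a constant fraction of the population may be pivotal. Cutoffs computed from the reports of the others then differ widely across individuals. A lottery can make such profiles unlikely, but a deterministic mechanism has to handle them.

We show that almost unanimous agreement is nevertheless possible at all profiles. The reports are summarized by a \textit{proxy profile} with nearly the same aggregate demand. Each individual has a way to guess the proxy from the reports of the others, and at every profile all but a vanishing fraction guess it exactly (Lemma \ref{lem:agree}).

\subsection{Beyond Reservations}

Nothing in this step is specific to India. Theorem \ref{thm:general} applies it to any rule that posts menus from a finite family and lets individuals choose, provided that each uses a bounded amount of every resource. Any such rule has a deterministic, exactly strategy-proof counterpart. At every profile, the counterpart approximates the behavior of the rule at a proxy profile, with an error that depends only logarithmically on the numbers of possible reports and menus. No continuity of the rule, uniqueness of equilibrium, or distribution of preferences is assumed.

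\subsection{Organization of the Rest of the Paper}

Section \ref{sec:model} sets up the model. Section \ref{sec:lower} gives the impossibility result. Section \ref{sec:mechanism} presents the mechanism and discusses earlier work. Section \ref{sec:beyond} states the general theorem, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Model}\label{sec:model}

There is a set $\cali$ of $N\ge2$ individuals and a finite set of jobs. Individual $i$ has a strict preference $P_i$ over the jobs and an outside option $\emptyset$. We write $P$ for a profile and $P_{-i}$ for the preferences of everyone but $i$. Each job $j$ gives the individuals distinct merit scores $\sigma_j(i)\in(0,1)$. There is a \textit{common merit list} if all jobs rank the individuals in the same way.

Individual $i$ belongs to a \textit{class} $\kappa(i)$, which records her category and her traits. Scores and classes are known. Only preferences are reported.

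\subsection{VR Policy}

Positions are divided into vertical categories, one of which is the open category $o$. Job $j$ has $r_j^v$ positions in category $v$. Each class is eligible for a set of categories that contains $o$.

An \textit{assignment} gives each individual either $\emptyset$ or a pair $(j,v)$ such that she is eligible for $v$. It is \textit{feasible} if each pair $(j,v)$ has at most $r_j^v$ holders. Its \textit{table} $z$ lists the number $z_j^v(\kappa)$ of class-$\kappa$ holders of each pair $(j,v)$.

\subsection{HR Policy}

There is a finite set $\calh$ of \textit{guarantees}, and guarantee $h$ has a quota $\rho_h$. For each class $\kappa$ and pair $(j,v)$, the policy specifies a nonempty family $\cals_j^v(\kappa)$ of subsets of $\calh$. A class-$\kappa$ holder of $(j,v)$ is counted toward the guarantees in one set from this family. The number of protections honored by a table $z$ is
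\[
n(z)=\max\sum_{h\in\calh}\min\{\rho_h,c_h\},
\]
where $c_h$ is the number of holders counted toward $h$, and the maximum is over all ways of selecting a set for each holder.

In \citet{SY24} there is a guarantee for each job, category and trait, and the permitted sets have at most one element. An overall policy has a guarantee for each job and trait, toward which holders in every category can count. Counting a woman with a disability toward two guarantees at once corresponds to a set with two elements. A guarantee may also cover several jobs.

We call both the numbers $r_j^v$ and the numbers $\rho_h$ \textit{quotas}. They are nonnegative integers. We let $M$ be the largest of the number of classes, the number of pairs $(j,v)$, and the number of guarantees.

\subsection{\textit{Saurav Yadav (2020)} Axioms}

Fix an assignment with table $z$. To \textit{replace} a holder $i'$ of $(j,v)$ by $i$ is to lower $z_j^v(\kappa(i'))$ by one and raise $z_j^v(\kappa(i))$ by one, leaving the rest of the table unchanged.

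\begin{definition}
An individual $i$ who is eligible for $v$ \textit{has a claim} on $(j,v)$ if
\begin{enumerate}
\item the pair $(j,v)$ has fewer than $r_j^v$ holders, or
\item replacing some holder by $i$ raises $n$, or
\item replacing some holder $i'$ with $\sigma_j(i')<\sigma_j(i)$ by $i$ does not lower $n$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:compliant}
A feasible assignment is \textit{compliant} if
\begin{enumerate}
\item[(a)] no one prefers $\emptyset$ to her assignment,
\item[(b)] no one has a claim on a pair at a job she prefers to her assignment, and
\item[(c)] no holder of a pair $(j,v)$ with $v\neq o$ has a claim on $(j,o)$.
\end{enumerate}
\end{definition}

In the model of \citet{SY24}, compliance is equivalent to their five axioms. Condition (a) is individual rationality. The three kinds of claims in (b) give non-wastefulness, maximal accommodation of HR protections, and no justified envy. Condition (c) is compliance with VR protections.\footnote{They state maximal accommodation in terms of adding an individual. In their model the guarantees of a category sum to at most its size. If the category is full and adding $i$ raises $n$, then some holder is not needed for the count, and replacing her by $i$ raises $n$ too. The converse holds because $n$ is monotone.} For other policies, Definition \ref{def:compliant} is our extension of these axioms.

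\subsection{Approximate Compliance and Incentives}

\begin{definition}
An assignment is \textit{$(e,d)$-compliant} if there are a set of at most $e$ individuals and new quotas, each within $d$ of the original one, with the following property: after these individuals are removed from the market, the assignment of the others is compliant for the new quotas.
\end{definition}

A \textit{mechanism} selects an assignment for each profile. It is feasible, individually rational or $(e,d)$-compliant if all its outcomes are. The exceptions and the new quotas may depend on the profile. A mechanism is \textit{strategy-proof} if no individual, whether or not she is an exception, can ever gain by misreporting.

A \textit{random mechanism} selects a lottery over assignments. It is $(e,d)$-compliant if every assignment that it selects with positive probability is. It is strategy-proof if the lottery from truthful reporting always stochastically dominates the lottery from any other report.

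\section{Why Adjusting Quotas Does Not Restore Incentives}\label{sec:lower}

\subsection{Root Cause: Complementarity across Categories}

\begin{example}\label{ex:none}
Job $x$ has one open position, one position in a category $v$, and an overall guarantee of one position for persons with disabilities. Job $y$ has one open position. In order of merit, the individuals are $a$, $a'$ and $b$. Only $b$ is eligible for $v$, and only $a'$ and $b$ have a disability. Their lists of acceptable jobs are $(x,y)$, $(x)$ and $(y,x)$, respectively.

Suppose that $b$ holds $y$ in a compliant assignment. Then $a$ must hold the open position at $x$. The guarantee is unmet, and $a'$ has a claim.

Suppose instead that $b$ does not hold $y$. Then $a$ must hold $y$, $a'$ must hold the open position at $x$, and $b$ must hold the reserved one. Now $b$ meets the guarantee, and $a$ has a claim against $a'$. Hence no assignment is compliant. \qed
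\end{example}

Here the arrival of $b$ in one category frees a position for $a$ in another. In a large market, nonexistence alone is a minor problem. Lemma \ref{lem:post} in the Appendix, applied with $\Delta=0$, shows that every profile has a $(0,O(M^3))$-compliant assignment. The serious problem is one of incentives.

\subsection{An Impossibility Result}

Let $s$ be a positive integer and $m=10s$. The \textit{two-job market} has $N=4m$ individuals, in four groups of size $m$. The groups are listed below in decreasing order of a common merit list.
\[
\begin{array}{c|c|c}
\text{Group}&\text{Eligible for}&\text{Trait}\\ \hline
A&o&\text{none}\\
A'&o&t\\
B&o,\ v&t\\
U&o,\ v&t'
\end{array}
\]
Job $x$ has $m$ open positions, $m$ positions in category $v$, and an overall guarantee of $m$ positions for trait $t$. Job $y$ has $3m/2$ open positions and a guarantee of $m$ of them for trait $t'$. No one has two traits, so the overall guarantee at $x$ is the only departure from the model of \citet{SY24}.

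\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $s$. If a mechanism for the two-job market, random or not, is strategy-proof and $(e,d)$-compliant, then
\[
d\ge cN\qquad\text{or}\qquad e\,\big(d+\sqrt N\big)\ge cN .
\]
In particular, $e=0$ implies $d\ge cN$, and in all cases $e+d=\Omega(\sqrt N)$.
\end{theorem}

At some profiles this market has two very different approximately compliant assignments. In one, the members of $B$ are at $x$ and meet its guarantee, so the open positions go to $A$. In the other, they are at $y$, and the open positions go to $A'$. Each of $A$ and $A'$ can eliminate the assignment it dislikes by changing what its members rank \textit{below} $x$. No single member can be allowed to benefit from such a change. With few exceptions, it follows that the group cannot benefit either. The mechanism would therefore have to favor both groups at once.

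The proof does not use condition (c) of Definition \ref{def:compliant}, and it does not require the mechanism to be feasible for the original quotas.

\section{Proposed Mechanism: The Common-Proxy Mechanism}\label{sec:mechanism}

\subsection{Cutoffs and Bonuses}\label{sec:cutoffs}

Give each pair $(j,v)$ a cutoff $\pi_j^v\ge0$ and each guarantee $h$ a weight $\lambda_h\in[0,1]$. The \textit{bonus} of class $\kappa$ at $(j,v)$ is
\[
\beta_j^v(\kappa)=\max_{S\in\cals_j^v(\kappa)}\ \sum_{h\in S}\lambda_h .
\]
Individual $i$ \textit{clears} $(j,v)$ if she is eligible for $v$ and $\sigma_j(i)+\beta_j^v(\kappa(i))\ge\pi_j^v$. Fix an order of the categories that starts with $o$. Her \textit{menu} consists of $\emptyset$ and, for each job at which she clears some pair, the first such pair.

For every profile, there are cutoffs and weights at which the individuals' favorite choices nearly clear the market. They also nearly clear the market at any profile with similar aggregate demand (Lemma \ref{lem:post}). It is therefore enough for the individuals to agree on one such profile.

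\subsection{Agreeing on a Proxy}

Divide the individuals into $k$ blocks. Each block is to be summarized by a \textit{label}, which in our applications is a stand-in profile for the block. A loss function measures how badly a label fits the reports. The next lemma is the main step of the paper.

\begin{lemma}\label{lem:agree}
Let $N$ individuals, each with at most $T\ge2$ possible reports, be divided into blocks $I_1,\dots,I_k$. Let block $b$ have a nonempty set $Y_b$ of at most $L$ labels. Let the loss $\ell_b(P,y)$ of a label $y\in Y_b$ depend only on the reports of block $b$, and change by at most $1$ when one report changes. Then there are maps $P\mapsto y(P)$ and $P_{-i}\mapsto y^i(P_{-i})$, all with values in $Y_1\times\dots\times Y_k$, such that, at every profile $P$,
\begin{enumerate}
\item $\displaystyle\sum_b\ell_b(P,y_b(P))\le\sum_b\min_{y\in Y_b}\ell_b(P,y)+2k^2\ln(4L)$, and
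\item at most $\log_2(25N\ln T)$ blocks contain an individual $i$ with $y^i(P_{-i})\ne y(P)$.
\end{enumerate}
\end{lemma}

Some disagreement is necessary. If $y^i(P_{-i})=y(P)$ for all $i$ and $P$, then no report affects $y(P)$, and the summary is constant.

The labels are chosen one block at a time, and the rule for rounding a block depends on all the earlier labels. A block that is a close call after one history is then unlikely to be a close call after another. As a result, few sequences of labels can be reached through close calls. An individual whose report could tip her block guesses the label from which the most sequences can be reached. Whenever such a guess is wrong, the number of reachable sequences falls by at least half. This can happen in only logarithmically many blocks.

\subsection{The Mechanism}

\begin{quote}
\noindent\textbf{Common-Proxy Mechanism}\smallskip

\noindent\textbf{Step 0.} Before preferences are collected, fix the blocks, the labels, and the maps of Lemma \ref{lem:agree}.\smallskip

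\noindent\textbf{Step 1.} For each individual $i$, join the labels in $y^i(P_{-i})$ into a proxy profile $\widehat P^i$.\smallskip

\noindent\textbf{Step 2.} Find cutoffs and weights that clear the market at $\widehat P^i$, holding back a margin of positions at each pair.\smallskip

\noindent\textbf{Step 3.} Give $i$ her favorite element of the resulting menu.
\end{quote}

Since no one's menu depends on her own report, the mechanism is strategy-proof.

\begin{theorem}\label{thm:india}
Every market of Section \ref{sec:model} has a deterministic common-proxy mechanism that is feasible, individually rational, strategy-proof and $(e,d)$-compliant with
\[
e,\,d\le C\,M^3N^{4/5}\ln^2N,
\]
where $C$ is an absolute constant. If there is a common merit list, the same holds with
\[
e,\,d\le C_M\,N^{2/3}\ln N,
\]
where $C_M$ depends only on $M$.
\end{theorem}

The bounds are informative when the quotas are large relative to $d$. This is the case, for example, when $M$ is fixed and the quotas grow in proportion to $N$. The positions held back in Step 2 may remain idle, and they are accounted for in $d$.

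\subsection{Related Literature in Matching Theory and Market Design}

Our starting point is \citet{SY22,SY24}. Subsequent work has enlarged the set of policies that deferred acceptance implements exactly. \citet{AT26} treat nested protected groups, \citet{DIY26} allow reserves with different priorities, and \citet{EMY26} identify exchange properties of distributional preferences that make greedy choice path independent. These results rest on substitutability \citep{HM05}, which fails in Example \ref{ex:none}.

With complementarities, stable outcomes exist after small changes to quotas \citep{NV18,NV19,Csaji25}, and approximately in large markets \citep{CKK19}. Lemma \ref{lem:post} is a fixed-point argument of this familiar kind, stated in terms of cutoffs \citep{AL16}. \citet{Glitzner26} studies incentives for near-feasible stable matchings in a partnership model. We are not aware of an earlier linear lower bound on the quota changes that strategy-proofness requires. The conflict between two groups in Theorem \ref{thm:lower} follows the logic of \citet{Roth82}, except that both groups are on the same side of the market.

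Several approaches give good incentives in large markets. One relaxes strategy-proofness \citep{AB19,KMRW15}. Another gives each agent the equilibrium prices of the economy without her \citep{Kovalenkov02}, which works well where prices respond continuously to reports. A third uses lotteries \citep{Hashimoto18}. Closest to Lemma \ref{lem:agree} are the consensus estimates of \citet{GH03}. They round a statistic on a randomly shifted grid, so that with high probability no single report affects it. For each realization of the shift, there are profiles at which agreement fails. \citet{AFGHIS11} and \citet{BNW15} derandomize auctions through hat-guessing games. Their methods preserve sums such as revenue, but they do not make the agents face the same prices, which is what stability requires. To our knowledge, deterministic near-agreement at every profile is new.

The proof of Lemma \ref{lem:agree} and its applications borrow several tools. Selection by noisy scores and summaries built from small samples come from differential privacy \citep{DR14,BLR13}. Shifting each grid according to the earlier coordinates is the idea behind brick-wall tilings \citep{VDPRV22}. The guessing rule is a version of the halving algorithm \citep{Littlestone88}.

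\section{Applications Beyond India}\label{sec:beyond}

Consider $N\ge2$ individuals. Each has a finite set of possible outcomes and reports a strict preference over them, from a domain with at most $T\ge2$ elements. There are $R\ge1$ resources. Each outcome of each individual uses an amount in $[0,1]$ of each resource.

A \textit{menu system} gives every individual a nonempty set of outcomes. Let $\calb$ be a finite family of menu systems, such as those generated by prices or cutoffs. For $\mathbf B\in\calb$, let $D(\mathbf B,P)\in\mathbb R^R$ be the total use of resources when everyone takes her favorite outcome from her menu. A \textit{posting rule} is any map $\mathbf B^*$ from profiles to $\calb$.

\begin{definition}\label{def:follow}
A list of outcomes, one for each individual, \textit{follows $\mathbf B^*$ within $\Delta$} at $P$ if there is a profile $\widehat P$ such that
\begin{enumerate}
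\item everyone receives her favorite outcome, under $P$, from her menu in some system in the range of $\mathbf B^*$,
\item for all but at most $\Delta$ individuals, this system is $\mathbf B^*(\widehat P)$, and
\item the use of each resource is within $\Delta$ of its use in $D(\mathbf B^*(\widehat P),\widehat P)$.
\end{enumerate}
\end{definition}

Suppose, for example, that $\mathbf B^*$ always posts market-clearing prices. Then all but $\Delta$ individuals choose optimally at common prices, and each market clears at those prices to within $\Delta$.

\begin{theorem}\label{thm:general}
Let $\Gamma=\ln(NT)\cdot\ln(2R|\calb|)$. For every posting rule $\mathbf B^*$, there is a deterministic strategy-proof mechanism whose outcome, at every profile, follows $\mathbf B^*$ within
\[
\Delta=C\,\Gamma^{1/5}N^{4/5}\ln N,
\]
where $C$ is an absolute constant.
\end{theorem}

\subsection{Matching with Couples}

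Suppose that hospitals have capacities and known rankings of all doctors, and that no couple applies for two positions at one hospital. \citet{NV18} prove that a stable matching exists after each capacity is changed by at most two. Let the cutoff of a full hospital admit exactly the doctors ranked at least as high as one of its holders, and let the other hospitals admit everyone. By stability, every single doctor and every couple holds a favorite outcome at these cutoffs. This defines a posting rule.

With a fixed number of hospitals, Theorem \ref{thm:general} gives $\Delta=O(N^{4/5}\log^2N)$. The resulting mechanism is deterministic and strategy-proof for singles and couples. At every profile, all but $\Delta$ of them choose at common cutoffs. No hospital exceeds its capacity by more than $\Delta+2$, and no hospital whose cutoff excludes someone falls short by more than $\Delta+2$.

\section{Conclusion}\label{sec:conclusion}

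Compartments matter for incentives. With a single overall guarantee, a strategy-proof mechanism that satisfies the mandates for everyone may have to depart from the statutory quotas by a constant fraction of the market. If a vanishing share of exceptions is also accepted, then in large markets every system of minimum guarantees can be approximated with exact incentives and without a lottery.

Our results have two limitations. First, they do not determine the best error, which for a common merit list lies between $N^{1/2}$ and $N^{2/3}\log N$. Second, the construction establishes what is possible and is not ready for the field. Its constants are large, and a direct implementation takes exponential time.

\appendix

\section{Auxiliary Results}

We use Hoeffding's inequality in its maximal form \citep{Hoeffding63}. If $X_1,\dots,X_q$ are independent and take values in $[0,1]$, then for every $\tau>0$,
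\begin{equation}\label{eq:hoeffding}
\Pr\Big(\max_{l\le q}\Big|\sum_{i\le l}(X_i-\E X_i)\Big|>\tau\Big)\le2\exp(-2\tau^2/q).
\end{equation}

\subsection{Proof of Lemma \ref{lem:agree}}

Consider the tree whose nodes at depth $b$ are the sequences in $Y_1\times\dots\times Y_b$. Write $uy$ for the child of node $u$ with last label $y$. Attach a number $\xi_u\ge0$ to each node other than the root. We first define the maps for any such numbers, and then choose the numbers once and for all.

\medskip\noindent\textbf{The summary.}
Fix a profile $P$ and a node $u$ at depth $b-1$. The \textit{score} of its child $uy$ is $\xi_{uy}-\ell_b(P,y)$. The \textit{winner} is the child with the highest score. Here and below, ties are broken by a fixed order. Let $y(P)$ be the leaf reached from the root by following winners. The winner $uy$ scores at least as much as a child with minimal loss, so
\begin{equation}\label{eq:loss}
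\ell_b(P,y)\le\min_{y'\in Y_b}\ell_b(P,y')+\xi_{uy}.
\end{equation}

Call a child a \textit{contender} if its score is at least the highest score minus $2$. Changing one report moves every score by at most $1$. Hence a child that wins after one report is changed is a contender at $P$.

Let $W(u)$ be the number of leaves that can be reached from $u$ by passing only through contenders, with $W=1$ at a leaf. If $u$ has depth $b$, then $W(u)$ depends only on the reports of blocks $b+1,\dots,k$.

\medskip\noindent\textbf{The guesses.}
Let $i\in I_b$. The reports of the earlier blocks determine the node $u$ at depth $b-1$ on the path to $y(P)$. Consider the children of $u$ that win for at least one report of $i$, given $P_{-i}$. Select one of them with the largest $W$, and follow winners from there to a leaf $y^i(P_{-i})$. None of these steps uses the report of $i$.

Let $u'$ be the winner at $u$ under $P$. It is a contender, so $W(u)\ge W(u')$. If $i$ selects $u'$, then her guess is $y(P)$. If she selects another child $u''$, then $u''$ is also a contender and $W(u'')\ge W(u')$, so that $W(u)\ge2W(u')$. Multiplying along the path to $y(P)$, we find that
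\begin{equation}\label{eq:halving}
\text{at most $\log_2W(\text{root})$ blocks contain a wrong guess.}
\end{equation}

\medskip\noindent\textbf{Choosing the numbers.}
Let the $\xi_u$ be independent exponential random variables with mean $k$, and put $\theta=\exp(-2/k)$. Say that a random variable $Z$ is \textit{$\theta$-geometric} if $\Pr(Z>l)=(1-\theta)^l$ for $l=0,1,2,\dots$ and its values are positive integers.

Fix $P$ and a node $u$ that is not a leaf, and let $Z$ be its number of contenders. We claim that $\Pr(Z>l)\le(1-\theta)^l$. We may assume that $l\ge1$ and that $u$ has more than $l$ children. Condition on which $l$ children have the highest scores, and on the scores of all the other children. Let $\tau$ be the largest of the latter. The top $l$ scores are then independent, each a shifted exponential variable conditioned to exceed $\tau$. By memorylessness, each is at most $\tau+2$ with probability at most $1-\theta$. The event $Z>l$ requires this of all $l$ of them, which proves the claim.

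The sum of a $\theta$-geometric number of independent $\theta'$-geometric variables is $\theta\theta'$-geometric. Moreover, the variables $W(uy)$ for the children of $u$ are independent of each other and of the set of contenders at $u$, because they are determined by disjoint sets of the $\xi$'s. By induction from the leaves, $W(u)$ at depth $b$ is stochastically dominated by a $\theta^{k-b}$-geometric variable. Since $\theta^k=\exp(-2)>1/8$,
\[
\Pr\big(W(\text{root})>l\big)\le\exp(-l/8).
\]
Take $l=\lceil8(N\ln T+1)\rceil\le25N\ln T$. There are at most $T^N$ profiles. The probability that $W(\text{root})>25N\ln T$ for some profile is therefore at most $\exp(-1)$.

Next, let $\Xi$ be the sum of the $k$ numbers on a fixed path from the root to a leaf. We have $\E\exp(\Xi/2k)=2^k$, so
\[
\Pr\big(\Xi>2k^2\ln(4L)\big)\le2^k(4L)^{-k}.
\]
There are at most $L^k$ paths. The probability that some path exceeds this bound is at most $2^{-k}\le1/2$.

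Since $\exp(-1)+1/2<1$, there are numbers $\xi_u$ for which neither failure occurs. Fix them. Part (1) follows from \eqref{eq:loss}, and part (2) follows from \eqref{eq:halving}. \qed

\subsection{A Posting Rule for Reservations}\label{app:post}

We view the market of Section \ref{sec:model} as an instance of Section \ref{sec:beyond}. There is one resource for each entry of the table, and a class-$\kappa$ holder of $(j,v)$ uses one unit of the resource for $z_j^v(\kappa)$. Thus $R\le M^2$, and we may take $T=(M+1)!$.

Let $\calb$ consist of the menu systems of Section \ref{sec:cutoffs}. A menu has at most one pair for each job, so favorites are well defined. The members of a class who clear $(j,v)$ form a top segment of that class under $\sigma_j$. Hence $|\calb|\le(N+1)^{M^2}$.

\begin{lemma}\label{lem:post}
For every $\Delta\ge0$, there is a posting rule $\mathbf B^*$ with the following property. Every assignment that follows $\mathbf B^*$ within $\Delta$ at a profile $P$ is feasible, individually rational and $(\Delta,d)$-compliant at $P$, where $d=3M^2(\Delta+M)$.
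\end{lemma}

\begin{proof}
Put $\mu=M(\Delta+M)$ and $\bar r_j^v=\max\{r_j^v-\mu,0\}$. Call a pair \textit{closed} if $\bar r_j^v=0$. We always set the cutoff of a closed pair to $M+2$. Since bonuses are at most $M$, no one clears it.

\medskip\noindent\textbf{Step 1: The rule.}
Fix a profile $\widehat P$. Let $\gamma\in(0,1)$ be smaller than every difference between two scores at the same job. Given $(\pi,\lambda)$, lower each cutoff by an independent uniform amount in $[0,\gamma]$, let everyone choose under $\widehat P$, and let $\bar z$ be the expected table. It is continuous in $(\pi,\lambda)$. For each class and each pair, the perturbation can affect whether at most one member of the class clears the pair. So each entry of $\bar z$ is within $M$ of its value without the perturbation.

For each class and pair, let $\eta_j^v(\kappa)$ be a probability distribution on $\cals_j^v(\kappa)$. Define
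\[
\bar c_h=\sum_{j,v,\kappa}\bar z_j^v(\kappa)\Pr_{S\sim\eta_j^v(\kappa)}(h\in S).
\]
Consider the following correspondence on triples $(\pi,\lambda,\eta)$.
\begin{itemize}
\item The cutoff of a pair that is not closed is sent to the point of $[0,M+2]$ nearest to $\pi_j^v+\sum_\kappa\bar z_j^v(\kappa)-\bar r_j^v$.
\item The weight $\lambda_h$ is sent to the point of $[0,1]$ nearest to $\lambda_h+\rho_h-\bar c_h$.
\item The distribution $\eta_j^v(\kappa)$ is sent to the set of distributions on the sets $S$ that attain $\beta_j^v(\kappa)$.
\end{itemize}
The domain is compact and convex, the graph is closed, and the values are nonempty and convex. By Kakutani's theorem, there is a fixed point. Demand is zero at a cutoff of $M+2$, so the fixed point satisfies
\begin{gather}
\sum_\kappa\bar z_j^v(\kappa)\le\bar r_j^v,\quad\text{with equality if }\pi_j^v>0,\label{eq:cap}\\
\bar c_h\le\rho_h\ \text{ if }\lambda_h>0,\qquad\bar c_h\ge\rho_h\ \text{ if }\lambda_h<1.\label{eq:guar}
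\end{gather}
Let $\mathbf B^*(\widehat P)$ be the menu system given by this $(\pi,\lambda)$, without the perturbation.

\medskip\noindent\textbf{Step 2: Feasibility.}
Let an assignment follow $\mathbf B^*$ within $\Delta$ at $P$, with $\widehat P$ as in Definition \ref{def:follow}. Every menu contains $\emptyset$, so the assignment is individually rational. No one holds a closed pair. Each entry of its table is within $\Delta+M$ of $\bar z$. By \eqref{eq:cap}, any other pair has at most $\bar r_j^v+\mu=r_j^v$ holders.

\medskip\noindent\textbf{Step 3: The new quotas.}
Remove the individuals, at most $\Delta$ in number, who do not choose from $\mathbf B^*(\widehat P)$. Let $z$ be the table of the others. Each of its entries is within $2\Delta+M$ of $\bar z$.

If $\pi_j^v=0$, keep the quota $r_j^v$. If $\pi_j^v>0$, replace it by the number of remaining holders. By \eqref{eq:cap}, the change is at most $\mu+M(2\Delta+M)\le d$.

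By Carath\'eodory's theorem, we may shrink the support of each $\eta_j^v(\kappa)$ to at most $M+1$ sets without changing any probability $\Pr(h\in S)$. Divide the $z_j^v(\kappa)$ holders among these sets in the proportions $\eta_j^v(\kappa)$, rounding each share up or down. Let $c_h$ be the number of holders who are thus counted toward $h$. Then
\[
|c_h-\bar c_h|\le M^2(2\Delta+2M+1)\le d.
\]
Define the new quota $\rho'_h$ as $\min\{\rho_h,c_h\}$ if $\lambda_h=0$, as $\max\{\rho_h,c_h\}$ if $\lambda_h=1$, and as $c_h$ otherwise. By \eqref{eq:guar}, $|\rho'_h-\rho_h|\le d$.

\medskip\noindent\textbf{Step 4: No claims.}
Let $n$ be computed with the new quotas. The minimum of two numbers is at most any weighted average of them. Hence every table $z'$ satisfies
\begin{equation}\label{eq:dual}
n(z')\le\sum_h(1-\lambda_h)\rho'_h+\sum_{j,v,\kappa}\beta_j^v(\kappa)\,z'^{\,v}_j(\kappa).
\end{equation}
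Equality holds at $z'=z$. Indeed, in Step 3 every holder was given a set that attains her bonus, and $\min\{\rho'_h,c_h\}=(1-\lambda_h)\rho'_h+\lambda_hc_h$ for every $h$.

Suppose that a remaining individual $i$ is eligible for $v$ but does not clear $(j,v)$. Then $\pi_j^v>0$, so the pair is full under the new quotas. Let $i'$ be a remaining holder, and let $z'$ result from replacing $i'$ by $i$. Since $i'$ clears the pair and $i$ does not, \eqref{eq:dual} gives
\[
n(z')-n(z)\le\beta_j^v(\kappa(i))-\beta_j^v(\kappa(i'))<\sigma_j(i')-\sigma_j(i)<1.
\]
The left side is an integer, so the replacement does not raise $n$. If $\sigma_j(i')<\sigma_j(i)$, it lowers $n$. Thus $i$ has no claim on $(j,v)$.

A remaining individual clears no pair at a job she prefers to her assignment. If she holds a reserved position, she does not clear the open pair of her job. Conditions (b) and (c) of Definition \ref{def:compliant} follow.
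\end{proof}

\subsection{Approximately Compliant Assignments in the Two-Job Market}\label{app:twojob}

List $A=\{a_1,\dots,a_m\}$ and $A'=\{a'_1,\dots,a'_m\}$ in decreasing order of merit. We use only profiles with the following lists of acceptable jobs. Members of $B$ list $(y,x)$, and members of $U$ list $(x,y)$. Each member of $A\cup A'$ submits either the \textit{short} list $(x)$ or the \textit{long} list $(x,y)$.

Put $X_i=1$ if $a_i$ submits the long list, and $X'_i=1$ if $a'_i$ submits the short list. Otherwise these variables are $0$. Define
\[
F(g)=\sum_{i>g}\big(X_i-\tfrac12\big),\qquad F'(g)=\sum_{i>g}\big(X'_i-\tfrac12\big).
\]

\begin{lemma}\label{lem:twojob}
There is an absolute constant $K\ge1$ with the following property. Take an $(e,d)$-compliant assignment at such a profile, with $\delta=e+d\le m/10$. Let $g$ and $g'$ be the numbers of members of $A$ and $A'$ at $x$. Then:
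\begin{enumerate}
\item The set of $i$ with $a_i$ at $x$ differs from $\{1,\dots,g\}$ in at most $2e$ elements. The same holds for $A'$ and $g'$.
\item $|g+g'-m|\le K\delta$.
\item If $F(g)-F'(g')>K\delta$, then $g\ge m-K\delta$. If $F'(g')-F(g)>K\delta$, then $g'\ge m-K\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Members of $A$ share a class and rank $x$ first. So there is a threshold $\tau$ such that an $a_i$ who is not an exception is at $x$ if and only if $i\le\tau$. Then $|g-\tau|\le e$, which gives (1). The argument for $A'$ is the same.

From now on, work in the market without the exceptions and with the new quotas. This changes each head count by at most $e$. We write $\approx$ for equality up to an absolute constant times $\delta$. Let $b$ be the number of members of $B$ at $x$. Let $\phi$ be the number of members of $A\cup A'$ who submit the long list and are not at $x$.

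\medskip\noindent\textit{Open positions at $x$.}
Some member of $A\cup A'$ is not at $x$. Since she has no claim, the open positions are full, and no member of $U$ holds one. If a member of $B$ holds one, then all of $A'$ is at $x$, which leaves at most $\delta$ open positions for $B$. Hence $g+g'\approx m$, which is (2).

\medskip\noindent\textit{Reserved positions at $x$.}
If a member of $B$ is unassigned, then all reserved positions are held by $B$. So at most $d$ members of $B$ are unassigned, and the number at $y$ is $\approx m-b$. Either all of $U$ is at $x$ or the reserved positions are full. In both cases, $\approx m$ reserved positions are occupied. So the number of members of $U$ who are not at $x$ is $\approx b$.

\medskip\noindent\textit{The overall guarantee.}
The number of holders at $x$ with trait $t$ is $g'+b$. If some member of $A$ is not at $x$ and $g'>0$, then replacing a member of $A'$ by her must lower $n$, so $g'+b\le m+d$. Otherwise $g\approx m$. In both cases, $g\ge b-O(\delta)$.

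If some member of $A'$ is not at $x$ and $g>0$, then replacing a member of $A$ by her must not raise $n$, so $g'+b\ge m-d$. Otherwise $g\approx0$. In both cases, $g\le b+O(\delta)$. Thus $g\approx b$.

\medskip\noindent\textit{Job $y$.}
The number of holders of $y$ is at most $(m-b)+b+\phi+O(\delta)$. Suppose that $\phi<m/2-K_0\delta$, where $K_0$ is a large enough absolute constant. Then $y$ has an idle position, so all of $B$ is at $y$. Hence $b=0$, $g\approx0$ and $g'\approx m$.

Suppose instead that $\phi>m/2+K_0\delta$, and that some member of $B$ is at $y$. The $\phi$ individuals with long lists have higher merit than she does, and she counts toward no guarantee at $y$. So all of them are at $y$. In addition, either all members of $U$ who are not at $x$ are at $y$, or the guarantee for $t'$ is met and at least $m-d$ of them are. Job $y$ therefore has at least $m+\phi-O(\delta)>3m/2+d$ holders, which is impossible. Hence no member of $B$ is at $y$, and $g\approx b\approx m$.

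\medskip
Finally, by (1) and (2),
\[
\phi\approx\sum_{i>g}X_i+\sum_{i>g'}(1-X'_i)=F(g)-F'(g')+\frac{2m-g-g'}2\approx F(g)-F'(g')+\frac m2 .
\]
Part (3) follows when $K$ is large enough.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower}--\ref{thm:general}}

We prove Theorem \ref{thm:lower}, then Theorem \ref{thm:general}, and then Theorem \ref{thm:india}.

\subsection{Proof of Theorem \ref{thm:lower}}

We first choose a large constant $C_0\ge10K$, then a small constant $c\le1/2$, and then take $s$ large. Suppose that a strategy-proof mechanism is $(e,d)$-compliant with $d<cN$ and $e(d+\sqrt N)<cN$. Then $e<\sqrt m$. Put
\[
w=\big\lceil C_0(d+\sqrt m)\big\rceil .
\]
For small $c$ and large $s$, we have $100\le w\le s/4$ and $K\delta\le w/10$, where $\delta=e+d$. In particular, Lemma \ref{lem:twojob} applies.

\medskip\noindent\textbf{Random profiles.}
We use the profiles of Section \ref{app:twojob}. Define
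\[
J_0=\{5s+1,\dots,5s+2w\},\qquad J=\{6s+1,\dots,8s\}.
\]
For $i\in J_0$, set $X_i=X'_i=0$. For $i\notin J_0\cup J$, set $X_i=X'_i=i\bmod2$. For $i\in J$, draw all the variables independently, with $\Pr(X_i=1)=p$ and $\Pr(X'_i=1)=1/2$. The parameter $p$ ranges from $1/2$ to $p^*=1/2+w/s\le3/4$.

Let $\omega$ be the largest absolute value of a sum of $X_i-p$, or of $X'_i-1/2$, over an interval of $J$. By \eqref{eq:hoeffding},
\begin{equation}\label{eq:tail}
\Pr(\omega>\tau)\le4\exp(-\tau^2/4s).
\end{equation}
The sets $J_0$ and $J$ have even size, so the remaining variables alternate between $0$ and $1$. Up to an error of at most $\omega+1$ in each line,
\begin{equation}\label{eq:F}
\begin{aligned}
F(g)&=-\tfrac12\,|\{i\in J_0:i>g\}|+\big(p-\tfrac12\big)\,|\{i\in J:i>g\}|,\\
F'(g')&=-\tfrac12\,|\{i\in J_0:i>g'\}|.
\end{aligned}
\end{equation}
Call the profile \textit{regular} if $\omega\le w/4$. In that case, $w-2(\omega+1)>K\delta$.

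\medskip\noindent\textbf{Outcomes at regular profiles.}
Suppose that $g\ge6s$. By Lemma \ref{lem:twojob}(2), $g'\le5s$. By \eqref{eq:F},
\[
F(g)-F'(g')\ge w-2(\omega+1)>K\delta,
\]
and Lemma \ref{lem:twojob}(3) gives $g\ge8s$. So at a regular profile, either $g<6s$ or $g\ge8s$.

If $p=p^*$ and $g<6s$, then \eqref{eq:F} gives $F(g)-F'(g')\ge-w+2w-2(\omega+1)>K\delta$. This again implies $g\ge8s$, a contradiction. So for $p=p^*$, every regular profile has $g\ge8s$.

For $i\in J$, let $Z_i=1$ if $a_i$ is at $x$, and $Z_i=0$ otherwise. Let $\bar Z$ be the average of these $2s$ variables. Let $G(p)=\E\bar Z$, where the expectation covers the profile and any lottery. By Lemma \ref{lem:twojob}(1),
\begin{equation}\label{eq:end}
G(p^*)\ge1-4\exp(-w^2/64s)-e/s .
\end{equation}

\medskip\noindent\textbf{Strategy-proofness makes $G$ nearly constant.}
Both lists rank $x$ first. By strategy-proofness, the probability that $a_i$ receives $x$, given the other reports, does not depend on $X_i$. Hence $\E[Z_i(X_i-p)]=0$ for $i\in J$. Differentiating the probabilities of the profiles with respect to $p$ gives
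\[
p(1-p)\frac{\mathrm dG}{\mathrm dp}=\E\Big[\bar Z\sum_{i\in J}(X_i-p)\Big]=\E\Big[\sum_{i\in J}(\bar Z-Z_i)(X_i-p)\Big].
\]
At a regular profile, all but at most $2e$ of the $Z_i$ are equal. The last sum is then at most $\sum_i|\bar Z-Z_i|\le4e$ in absolute value. At any profile, the $Z_i$ differ from the indicator of an interval in at most $2e$ places, so the sum is at most $2\omega+2e$ in absolute value.

Integrating \eqref{eq:tail} gives $\E[\omega\,\mathbf 1_{\omega>\tau}]\le4(\tau+2s/\tau)\exp(-\tau^2/4s)$. We use this with $\tau=w/4$. Since $p(1-p)\ge1/6$ and $p^*-1/2=w/s$,
\begin{equation}\label{eq:drift}
|G(p^*)-G(1/2)|\le\frac{24\,we}{s}+12\Big(\frac{w^2}s+32\Big)\exp\Big(-\frac{w^2}{64s}\Big).
\end{equation}
We have $w^2/s\ge10C_0^2$, so the exponential terms in \eqref{eq:end} and \eqref{eq:drift} are small when $C_0$ is large. We also have $we/s\le2C_0cN/s=80C_0c$, which is then small when $c$ is small. The constants can therefore be chosen so that $G(1/2)\ge0.9$.

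\medskip\noindent\textbf{The contradiction.}
Define $\bar Z'$ in the same way for $A'$. The statement of Lemma \ref{lem:twojob} is symmetric in the two groups, and so is the distribution of $(X,X')$ at $p=1/2$. Exchanging their roles gives $\E\bar Z'\ge0.9$ under the same distribution.

However, Lemma \ref{lem:twojob}(2) implies that $\min\{g,g'\}<6s$ in every outcome. By part (1) of that lemma, $\bar Z+\bar Z'\le1+e/s<1.8$. This contradiction proves the displayed alternative in the theorem. Its last sentence is an immediate consequence. \qed

\subsection{Proof of Theorem \ref{thm:general}}

If $\Gamma>N$, then $\Delta\ge N$ for $C\ge2$. It is then enough to post $\mathbf B^*(\widehat P)$ for one fixed profile $\widehat P$. So assume that $\Gamma\le N$. Let $k=\lceil(N/\Gamma)^{1/5}\rceil\le N$, and divide the individuals into $k$ nonempty blocks of size at most $2N/k$.

\medskip\noindent\textbf{Labels.}
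A \textit{test} is a menu system in $\calb$ together with a resource, so there are $Q=R|\calb|$ tests. The \textit{value} of a test on an individual and her report is the amount of the resource used by her favorite outcome in her menu. Its value on a profile for a block is the sum of these amounts.

Put $q=\lceil k^2\ln(2Q)\rceil$. A \textit{sample} for block $b$ is a sequence of $q$ pairs, each consisting of a member of $I_b$ and a report. It \textit{fits} a profile for the block if, for every test, the average value on the sample is within $1/k$ of the average value on the profile.

Every profile for the block has a fitting sample. Indeed, draw $q$ members independently and uniformly, with their reports. By \eqref{eq:hoeffding}, some test fails with probability at most $2Q\exp(-2q/k^2)<1$.

For each sample that fits some profile, select one such profile. Let $Y_b$ be the set of selected profiles, so that $|Y_b|\le L=(NT)^q$. Let $\ell_b(P,y)$ be the largest absolute difference, over all tests, between the value on the reports of block $b$ and the value on $y$. One report changes this loss by at most $1$. Two profiles that share a fitting sample differ by at most $2|I_b|/k$ on every test, so $\min_y\ell_b(P,y)\le2|I_b|/k$.

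\medskip\noindent\textbf{The mechanism.}
Apply Lemma \ref{lem:agree}. Join the labels in $y(P)$ into a profile $\widehat P$, and those in $y^i(P_{-i})$ into a profile $\widehat P^i$. Give $i$ her favorite outcome from her menu in $\mathbf B^*(\widehat P^i)$. This menu does not depend on her report, so the mechanism is strategy-proof.

By part (1) of the lemma, for every $\mathbf B\in\calb$,
\begin{equation}\label{eq:demand}
\|D(\mathbf B,P)-D(\mathbf B,\widehat P)\|_\infty\le\frac{2N}k+2k^2\ln(4L)=O\Big(\frac Nk+k^4\Gamma\Big)=O\big(\Gamma^{1/5}N^{4/5}\big).
\end{equation}
By part (2), the number of individuals with $\widehat P^i\ne\widehat P$ is at most
\begin{equation}\label{eq:exceptions}
\frac{2N}k\log_2(25N\ln T)=O\big(\Gamma^{1/5}N^{4/5}\ln N\big),
\end{equation}
where we used $\ln T=O(\Gamma)=O(N)$.

The use of each resource differs from its use in $D(\mathbf B^*(\widehat P),P)$ by at most the number of these individuals. Hence the outcome follows $\mathbf B^*$ within the sum of the bounds in \eqref{eq:demand} and \eqref{eq:exceptions}. \qed

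\subsection{Proof of Theorem \ref{thm:india}}

For the environment of Section \ref{app:post}, we have $\Gamma=O(M^4\ln^2N)$. The bound of Theorem \ref{thm:general} is then $\Delta=O(MN^{4/5}\ln^2N)$, and it does not depend on the posting rule. Take the rule that Lemma \ref{lem:post} provides for this $\Delta$, and apply Theorem \ref{thm:general} to it. This proves the first statement.

Now suppose that there is a common merit list. We repeat the construction with different labels. Let $k=\lceil N^{1/3}\rceil$, and let the blocks be consecutive intervals of the merit list, each of size at most $2N/k$.

The \textit{histogram} of a profile for a block counts its members by class and preference. Let $Y_b$ contain one profile for each possible histogram, so that $|Y_b|\le L=(N+1)^{MT}$. Let $\ell_b(P,y)$ be half the sum of the absolute differences between the two histograms. One report changes this loss by at most $1$, and its minimum over $y$ is zero. Since $T=(M+1)!$, Lemma \ref{lem:agree} bounds both the total loss and the number of individuals with $\widehat P^i\ne\widehat P$ by a constant depending on $M$, times $N^{2/3}\ln N$.

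Fix a menu system and a class. The menu of a member of this class changes at most $M$ times along the merit list. In all but at most $M$ blocks, therefore, the members of the class have the same menu. In such a block, the number of them who choose a given pair is a sum of entries of the histogram. The two histograms have the same total, so this number differs between $P$ and $\widehat P$ by at most the loss of the block. The remaining blocks contribute at most $2MN/k$.

As in the proof of Theorem \ref{thm:general}, the mechanism is strategy-proof, and it follows any given posting rule within $\Delta=C'_MN^{2/3}\ln N$, where $C'_M$ depends only on $M$. Lemma \ref{lem:post}, applied with this $\Delta$, completes the proof. \qed

\end{document}
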